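\documentclass[a4paper,envcountsame,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\spnewtheorem*{remark*}{Remark}{\bfseries}{\itshape}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Short Proof of Near-Linear Query Complexity for Graph Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Graph Inference}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Why do so few distance queries suffice to check a map of a network? Consider a hidden graph on $n$ vertices that is connected, unweighted, and of maximum degree $\Delta\geq 2$. Kannan, Mathieu, and Zhou proved that, for $\Delta=n^{o(1)}$, greedy algorithms verify the graph with $n^{1+o(1)}$ distance queries and reconstruct it with $n^{1+o(1)}$ shortest path queries. Their analysis rests on recursive Voronoi decompositions with sampled centers. We replace it by a short induction whose step removes a single ball. This gives the slightly better bound $n^{1+O(\sqrt{\log\Delta/\log n})}$ for both algorithms. For graphs of treewidth $\tw$, a second short induction gives $O(\Delta\cdot\tw\cdot n\log^2 n)$, which also improves on the original bound. The proofs are deterministic and self-contained.
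\end{abstract}

\section{Introduction}

How many measurements does it take to be sure that a map of a network is correct, or to draw the map in the first place? These are the problems of network \emph{verification} and \emph{reconstruction}. They arise when a network can only be probed from its nodes. A probe between two nodes may reveal a route, which is modeled by a shortest path, or only a delay, which is modeled by a distance.

Beerliova et al.~\cite{beerliova} and Erlebach et al.~\cite{erlebach} considered probes that report on one node and all other nodes at once. For probes between two nodes of a bounded degree graph, Mathieu and Zhou~\cite{mz13} gave a randomized reconstruction algorithm using $\tilde O(n^{3/2})$ distance queries. Buraczewski and Gawrychowski~\cite{bg26} recently lowered this to $n^{4/3+o(1)}$. Near-linear bounds for that problem are known in special cases, such as random regular graphs~\cite{mz21} and graphs of bounded treelength~\cite{bg24,kn26}.

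Kannan, Mathieu, and Zhou~\cite{kmz15,kmz18} showed that two related problems have near-linear query complexity on all connected graphs of bounded degree: verification from distances, and reconstruction from shortest paths. Their algorithms are simple greedy rules. The analysis, however, goes through an auxiliary recursive algorithm, which covers the graph by overlapping Voronoi cells around centers sampled as in Thorup and Zwick~\cite{tz01}. This is also the argument described in~\cite{bg26}, and we know of no other proof. The purpose of this paper is to give a simpler one.

\subsection{The Problem}

The hidden graph $G=(V,E)$ is connected, undirected, and unweighted. It has $n\geq 3$ vertices and maximum degree $\Delta$, so $2\leq\Delta<n$. An algorithm knows $V$ and may query pairs $(u,v)\in V^2$. A \emph{distance oracle} answers with the distance from $u$ to $v$ in $G$, and a \emph{shortest path oracle} answers with an arbitrary shortest path from $u$ to $v$.

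To \emph{verify} a given connected graph $\hat G=(V,\hat E)$ is to decide whether $\hat G=G$. To \emph{reconstruct} $G$ is to output $E$. The \emph{query complexity} of an algorithm is the number of queries it makes. Both algorithms below run in polynomial time, and neither needs to know the degree or the treewidth of $G$.

\subsection{Our Results}

\subsubsection{Verification.}

\begin{theorem}
\label{thm:verify}
The deterministic greedy Algorithm~\ref{alg:verify} solves verification with
\[n^{1+O\left(\sqrt{\log\Delta/\log n}\right)}\]
distance queries, which is $n^{1+o(1)}$ for $\Delta=n^{o(1)}$. If $G$ has treewidth $\tw$, the number of queries is also $O(\Delta\cdot\tw\cdot n\log^2 n)$.
\end{theorem}

This implies both statements of the main theorem of~\cite{kmz15}; see Table~\ref{table:results}. Since a shortest path reveals its length, the same bounds hold for verification with a shortest path oracle.

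\begin{table}[t]
\centering
\caption{Query bounds for greedy verification (either oracle) and greedy reconstruction (shortest path oracle) of connected graphs of maximum degree $\Delta$.}
\label{table:results}
\renewcommand{\arraystretch}{1.7}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|l|l|}
\hline
\emph{Graphs} & \emph{Bound in~\cite{kmz15}} & \emph{This paper}\\
\hline
general & $n^{1+O\left(\sqrt{(\log\log n+\log\Delta)/\log n}\right)}$ & $n^{1+O\left(\sqrt{\log\Delta/\log n}\right)}$\\
\hline
treewidth $\tw$ & $O(\Delta(\Delta+\tw\log n)\,n\log^2 n)$ & $O(\Delta\cdot\tw\cdot n\log^2 n)$\\
\hline
\end{tabular}
\end{table}

We keep from~\cite{kmz15} the algorithm and its interpretation as greedy \textsc{Set-Cover}, which we reprove in Section~\ref{sec:greedy}. What remains is to show that a small set of queries can confirm all the non-edges, and this is where our proof differs.

To handle the non-edges inside a set $U$, we take a smallest ball that contains a prescribed fraction of $U$, and query its center against $U$. This leaves two subproblems: the part of $U$ outside the ball, and the part inside the concentric ball of radius one more. The minimality of the ball keeps the second part small, and one induction finishes the proof (Section~\ref{sec:general}). We need no sampling lemma, no Voronoi cells, and no comparison between the cells of $G$ and those of $\hat G$.

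Taking a smallest ball with many points, and covering a larger ball by a few small ones, is a known way to obtain geometric separators. See Har-Peled~\cite{harpeled} and the references there, and Har-Peled and Mendel~\cite{hm05} for doubling metrics. Maheshwari, Mulzer, and Smid~\cite{mms20} recurse on the two overlapping sides of such a separator to find a closest pair. A graph of bounded degree need not be doubling, but we only have to increase the radius by one. For this we walk two steps from the center along a shortest path, a device already used in~\cite{mz13,kmz15}. As in~\cite{kmz15}, the center may lie outside $U$.

For bounded treewidth we follow~\cite{kmz15} in querying the neighborhood of a separator. Our change is to take each separator in the whole graph, balanced with respect to $U$. Then the recursion never alters the metric, and the weighted virtual edges of~\cite{kmz15} become unnecessary (Section~\ref{sec:treewidth}).

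\subsubsection{Reconstruction.}

\begin{theorem}
\label{thm:reconstruct}
The deterministic greedy Algorithm~\ref{alg:reconstruct} reconstructs $G$ from shortest path queries, within both bounds of Theorem~\ref{thm:verify}.
\end{theorem}

The algorithm and its reduction to verification are those of~\cite{kmz15}; we include them in Section~\ref{sec:reconstruct}. The separate results of~\cite{kmz15} on reconstructing chordal graphs and on lower bounds are not revisited here.

\section{Notation and Preliminaries}

We write $\log$ for the logarithm in base 2. Let $H$ be a connected graph on $V$, with distance metric $\delta_H$. A \emph{non-edge} of $H$ is a pair of distinct nonadjacent vertices. For an integer $r\geq 0$, the \emph{ball} $B(w,r)$ is $\{v\in V:\delta_H(w,v)\leq r\}$. For a nonempty $Z\subseteq V$, let $\delta_H(Z,v)=\min_{z\in Z}\delta_H(z,v)$ and $N(Z)=\bigcup_{z\in Z}B(z,1)$.

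A \emph{tree decomposition} of $H$ assigns a \emph{bag} of vertices to each node of a tree, so that every edge lies in some bag and the nodes whose bags contain any given vertex form a nonempty subtree. The \emph{treewidth} is the least $\tw$ for which bags of size at most $\tw+1$ suffice. It does not increase when edges are deleted. The next lemma is standard (see~\cite[Lemma~7.19]{cygan}), and is used only in Section~\ref{sec:treewidth}.

\begin{lemma}
\label{lem:separator}
Let $H$ have treewidth at most $\tw$, and let $U\subseteq V$ be nonempty. There is a set $Z\subseteq V$ of size at most $\tw+1$ such that $|C\cap U|\leq |U|/2$ for every component $C$ of $H\setminus Z$.
\end{lemma}

\begin{proof}
Root an optimal tree decomposition, and let $V_i$ be the union of the bags at node $i$ and below. Take a deepest node $i$ with $|V_i\cap U|>|U|/2$, and let $Z$ be its bag. The nodes whose bags meet a component $C$ of $H\setminus Z$ form a subtree that avoids $i$. So either $C\subseteq V_j$ for a child $j$ of $i$, or $C$ is disjoint from $V_i$. In both cases $|C\cap U|\leq|U|/2$.
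\end{proof}

\section{Proof of Theorem~\ref{thm:verify}}

\subsection{Greedy Algorithm}
\label{sec:greedy}

Let $H$ be a connected graph on $V$. A query $(u,v)$ \emph{covers} a non-edge of $H$ if the two ends can be named $a$ and $b$ so that
\[\delta_H(u,a)+1+\delta_H(b,v)<\delta_H(u,v).\]
Let $S^H_{u,v}$ be the set of non-edges covered by $(u,v)$. All our covers come from the special case $v=b$:
\begin{equation}
\label{eqn:gap}
\text{if }\ \delta_H(w,b)\geq\delta_H(w,a)+2,\ \text{ then $(w,b)$ covers $\{a,b\}$.}
\end{equation}
In particular, a non-edge $\{a,b\}$ is covered by $(a,b)$. Let $\OPT(H)$ be the least number of queries that together cover all non-edges of $H$.

\begin{lemma}
\label{lem:sound}
If $H$ is a connected spanning subgraph of $G$ and $\delta_G(u,v)=\delta_H(u,v)$, then $S^H_{u,v}$ contains no edge of $G$.
\end{lemma}

\begin{proof}
Such an edge would give a $u$-to-$v$ walk in $G$ shorter than $\delta_H(u,v)$.
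\end{proof}

Algorithm~\ref{alg:verify} is the algorithm of~\cite{kmz15}, written so that it stops at the first unexpected answer. The set $R$ holds the non-edges that are still unconfirmed.

\begin{algorithm}[t]
\caption{Greedy Verification~\cite{kmz15}}
\label{alg:verify}
\begin{algorithmic}[1]
\Procedure{Verify}{$\hat G$}
  \For{$\{u,v\}\in\hat E$}
    \State \textsc{Query}$(u,v)$; \textbf{if} the answer is not 1 \textbf{then return} \emph{no}
  \EndFor
  \State $R\gets$ the non-edges of $\hat G$
  \While{$R\neq\emptyset$}
    \State pick $(u,v)$ with $|S^{\hat G}_{u,v}\cap R|$ as large as possible
    \State \textsc{Query}$(u,v)$; \textbf{if} the answer is not $\delta_{\hat G}(u,v)$ \textbf{then return} \emph{no}
    \State $R\gets R\setminus S^{\hat G}_{u,v}$
  \EndWhile
  \State \textbf{return} \emph{yes}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:greedy}
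Let $f\geq 1$ be such that $\OPT(H)\leq f$ for every connected spanning subgraph $H$ of $G$. Then Algorithm~\ref{alg:verify} is correct and makes at most $\Delta n+\lceil 2f\ln n\rceil$ queries.
\end{theorem}

\begin{proof}
The algorithm says \emph{no} only after seeing a distance on which $G$ and $\hat G$ differ. The first loop makes at most $|E|+1\leq\Delta n$ queries. If it completes, then $\hat G$ is a connected spanning subgraph of $G$. By Lemma~\ref{lem:sound}, no edge of $G$ is ever removed from $R$, so the answer \emph{yes} is also correct.

The second loop has the usual \textsc{Set-Cover} analysis~\cite{johnson}. At most $f$ queries cover $R$, so the chosen one covers at least $|R|/f$ of its pairs. Hence $|R|<n^2e^{-j/f}$ after $j$ completed rounds, and there are at most $\lceil 2f\ln n\rceil$ rounds.
\end{proof}

\subsection{Bounding $\OPT$}
\label{sec:bounding}

The hidden graph plays no role in the following two statements.

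\begin{theorem}
\label{thm:general}
Let $H$ be a connected graph on $n$ vertices with maximum degree at most $\Delta$. For every real $k>0$,
\[\OPT(H)\leq(2\Delta^2+2)^{k+1}\,n^{1+1/k}.\]
\end{theorem}

\begin{theorem}
\label{thm:treewidth}
Let $H$ be a connected graph on $n$ vertices with maximum degree at most $\Delta$ and treewidth at most $\tw$. Then
\[\OPT(H)\leq(\Delta+1)(\tw+1)\,n\log n.\]
\end{theorem}

Both apply to every connected spanning subgraph of $G$, so either bound can serve as $f$ in Theorem~\ref{thm:greedy}. The second gives $O(\Delta\cdot\tw\cdot n\log^2n)$ queries. In the first, put $L=\log(2\Delta^2+2)=O(\log\Delta)$ and $k=\sqrt{(\log n)/L}$, to get
\[f=(2\Delta^2+2)\cdot n\cdot 2^{2\sqrt{L\log n}}.\]
Since $2\leq\Delta<n$, both $\Delta$ and $\ln n$ are $2^{O(\sqrt{\log\Delta\log n})}$. The number of queries is thus $n\cdot 2^{O(\sqrt{\log\Delta\log n})}=n^{1+O(\sqrt{\log\Delta/\log n})}$, and Theorem~\ref{thm:verify} follows.

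For the two proofs, fix $H$ and write $\delta=\delta_H$. For $U\subseteq V$, let $q(U)$ be the least number of queries that cover all non-edges with both ends in $U$. The queries may involve any vertices of $V$, and distances and balls are always taken in the whole of $H$. Thus $q(V)=\OPT(H)$ and $q(U)\leq\binom{|U|}{2}$.

\subsection{Proof of Theorem~\ref{thm:general}}
\label{sec:general}

Let $c=\Delta^2+1$, which bounds the size of any ball of radius 2.

\begin{lemma}
\label{lem:ball}
For every $U\subseteq V$ and every real $t$ with $1<t\leq|U|$, there is a ball $B(w,r)$ such that $|B(w,r)\cap U|\geq t$ and $|B(w,r+1)\cap U|\leq ct$.
\end{lemma}

\begin{proof}
Among all balls containing at least $t$ vertices of $U$, let $B(w,r)$ have the smallest radius. Since $t>1$, we have $r\geq 1$. Following a shortest path from $w$ for up to two steps shows that
\[B(w,r+1)\subseteq\bigcup_{x\in B(w,2)}B(x,r-1).\]
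There are at most $c$ balls on the right, and by the choice of $r$ each contains fewer than $t$ vertices of $U$.
\end{proof}

Let $s=c\,(2c)^k$. We show by induction on $m=|U|$ that
\[q(U)\leq 2s\,m^{1+1/k}.\]
For $U=V$ this is the theorem, because $2s=(2c)^{k+1}$.

If $m\leq s$, then $q(U)\leq m^2\leq sm$, which suffices. Otherwise, apply Lemma~\ref{lem:ball} with $t=m/s$, and let
\[U_1=U\setminus B(w,r),\qquad U_2=U\cap B(w,r+1).\]
A non-edge inside $U$ that lies in neither $U_1$ nor $U_2$ has one end $a\in B(w,r)$ and the other end $b\notin B(w,r+1)$. By~\eqref{eqn:gap}, it is covered by $(w,b)$. So the $m$ queries in $\{w\}\times U$ cover all such non-edges, and
\[q(U)\leq m+q(U_1)+q(U_2).\]
We have $|U_1|\leq m-t$ and $|U_2|\leq ct=m/(2c)^k$. Both are less than $m$, so the induction hypothesis yields
\begin{align*}
q(U)&\leq m+2s\,(m-t)\,m^{1/k}+2s\cdot ct\cdot\frac{m^{1/k}}{2c}\\
&=2s\,m^{1+1/k}+m-st\,m^{1/k}\ \leq\ 2s\,m^{1+1/k},
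\end{align*}
where the last step uses $st=m$. This proves Theorem~\ref{thm:general}.

\subsection{Proof of Theorem~\ref{thm:treewidth}}
\label{sec:treewidth}

Let $p=(\Delta+1)(\tw+1)$. We show by induction on $m=|U|\geq 1$ that $q(U)\leq pm\log m$. This is clear for $m=1$. For $m\geq 2$, take $Z$ from Lemma~\ref{lem:separator}. It is nonempty because $H$ is connected, and $|N(Z)|\leq p$.

We claim that the queries in $N(Z)\times U$ cover every non-edge $\{a,b\}\subseteq U$ that does not lie within one component of $H\setminus Z$. Name the ends so that $\delta(Z,a)\leq\delta(Z,b)$. If $a\in Z$, the query $(a,b)$ covers it. Otherwise $a$ and $b$ lie in different components. Let $w\in N(Z)$ be the second vertex of a shortest path from $Z$ to $a$. Then $w$ is in the component of $a$, so every path from $w$ to $b$ enters $Z$ after at least one step. Hence
\[\delta(w,b)\geq 1+\delta(Z,b)\geq 1+\delta(Z,a)=\delta(w,a)+2,\]
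and $(w,b)$ covers $\{a,b\}$ by~\eqref{eqn:gap}.

The sets $C\cap U$, for the components $C$ of $H\setminus Z$, are disjoint and have size at most $m/2$. Applying the induction hypothesis to the nonempty ones,
\[q(U)\leq pm+\sum_C q(C\cap U)\leq pm+pm\log(m/2)=pm\log m.\]
This proves Theorem~\ref{thm:treewidth}.

\section{Proof of Theorem~\ref{thm:reconstruct}}
\label{sec:reconstruct}

Algorithm~\ref{alg:reconstruct} runs the greedy rule on the graph $H$ of edges found so far. An unexpected answer now supplies a new edge, and the algorithm continues.

\begin{algorithm}[t]
\caption{Greedy Reconstruction~\cite{kmz15}}
\label{alg:reconstruct}
\begin{algorithmic}[1]
\Procedure{Reconstruct}{$V$}
  \State fix $u_0\in V$, and \textsc{Query}$(u_0,v)$ for every $v\neq u_0$
  \State $H\gets$ the union of the returned paths; $R\gets$ the non-edges of $H$
  \While{$R\neq\emptyset$}
    \State pick $(u,v)$ with $|S^H_{u,v}\cap R|$ as large as possible
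    \State $P\gets\textsc{Query}(u,v)$
    \If{$P$ has length $\delta_H(u,v)$}
      \State $R\gets R\setminus S^H_{u,v}$ \label{line:confirm}
    \Else
      \State take an edge of $P$ missing from $H$; add it to $H$ and delete it from $R$ \label{line:add}
    \EndIf
  \EndWhile
  \State \textbf{return} the edges of $H$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Throughout the loop, $H$ is a connected spanning subgraph of $G$, and $R$ is a set of non-edges of $H$ that contains every edge of $G$ missing from $H$. Line~\ref{line:confirm} preserves this by Lemma~\ref{lem:sound}. On Line~\ref{line:add}, the path $P$ is shorter than $\delta_H(u,v)$, so the required edge exists, and the invariant is again preserved. Hence $H=G$ once $R$ is empty.

Let $f$ be as in Theorem~\ref{thm:greedy}. Line~\ref{line:add} is executed at most $|E|$ times. Since $\OPT(H)\leq f$ for the current $H$, each execution of Line~\ref{line:confirm} removes at least a $1/f$ fraction of $R$. As $R$ never grows, this happens at most $\lceil 2f\ln n\rceil$ times. The total number of queries is at most
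\[(n-1)+|E|+\lceil 2f\ln n\rceil\leq\Delta n+\lceil 2f\ln n\rceil.\]
This is the bound of Theorem~\ref{thm:greedy}, so the calculation in Section~\ref{sec:bounding} completes the proof.

\end{document}
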